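\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cO}{{\mathcal O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Cost of Avoiding Collisions on Multiple Access Channels\\ with Individual Injection Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic broadcasting on a synchronous multiple access channel with $n$ nodes. Packets are injected by an adversary with window~$w$ and with individual rates that sum to~$1$. We determine how many packets must be queued when collisions are limited. If an algorithm causes at most $c$ collisions per execution and $x=w/(c+1)\ge 16$, then its queues hold $\Omega(w+n\log x/\log\log x)$ packets in total in some execution. This is true even with control bits, collision detection and knowledge of~$w$, and with these capabilities the bound is attained. The case $c=0$ refutes the $\cO(n+w)$ queue bound stated by Anantharamu, Chlebus and Rokicki for their conflict-free algorithm \textsc{Colorful-Nodes}, and shows that no conflict-free algorithm meets it. We also show that \textsc{Colorful-Nodes} is unstable for $n=w=2$. We give a conflict-free algorithm with $\cO(nw)$ packet latency and $\cO(w+n\log(2w))$ queued packets that needs no control bits, collision detection or knowledge of~$w$. For large~$w$, this queue size is optimal among conflict-free algorithms that have $\cO(nw)$ latency for all windows.
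\end{abstract}

\section{Introduction}

Nodes attached to a multiple access channel share one communication medium. A message gets through when it is the only one sent in its round, and simultaneous transmissions collide. The channel therefore delivers at most one packet per round. When packets also arrive at the rate of one per round, each wasted round adds a packet to the queues.

Adversarial queuing studies such systems in the worst case. Anantharamu, Chlebus and Rokicki~\cite{ACR} introduced window adversaries with \emph{individual} injection rates for this channel. Node~$i$ has a share~$s_i$ and receives at most $s_i$ packets in any $w$ consecutive rounds. At full load the shares sum to~$w$. The nodes do not know the shares, so they have to find out who needs the channel while keeping it busy.

A node that has been quiet so far can attract attention by causing a collision. If the algorithm is \emph{conflict free}, meaning that it never causes one, then the node has to wait to be asked. It was shown in~\cite{ACR} that conflict-free algorithms need $\Omega(nw)$ packet latency in a system of $n$ nodes. The same paper presented the conflict-free algorithm \textsc{Colorful-Nodes} and stated that it has $\cO(nw)$ latency and $\cO(n+w)$ queued packets. This would mean that queues of linear size can be had without any collisions. We show that they cannot, and we find the optimal queue size.

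\paragraph{A summary of the results.}
All algorithms in this paper are deterministic, and queue size is the total over all nodes. An algorithm is \emph{adaptive} if its messages may carry control bits. Table~\ref{tab} lists the tight bounds we obtain.

The main result is a lower bound. Let an algorithm cause at most $c$ collisions in each execution against adversaries of window~$w$, and let $x=w/(c+1)\ge 16$. Then its queue size is
\[
\Omega\Bigl(w+n\,\frac{\log x}{\log\log x}\Bigr),
\]
even if it is adaptive, knows $w$ and has collision detection (Theorem~\ref{thm:lower}). An algorithm with these capabilities matches the bound for all such $n$, $w$ and~$c$ (Theorem~\ref{thm:signals}). For $w=n$, conflict-free algorithms thus need $\Omega(n\log n/\log\log n)$ queued packets. For $w\le n$, queue size $\cO(n+w)$ requires $c+1=\Omega(w)$.

Low latency has a further cost. A conflict-free algorithm that has $\cO(nw)$ latency for every window needs queue size $\Omega(w+n\log w)$ for large~$w$. This is one end of a trade-off between the two measures (Theorem~\ref{thm:tradeoff}).

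These bounds contradict the queue bound in Theorem~7 of~\cite{ACR}. The latency bound in that theorem fails as well, because \textsc{Colorful-Nodes} is unstable for $n=w=2$ (Theorem~\ref{thm:unstable}). We show that $\cO(nw)$ latency is nevertheless achievable in the setting intended in~\cite{ACR}. Our algorithm is conflict free and non-adaptive, and uses neither collision detection nor knowledge of~$w$. It has an integer parameter $K\ge 12$. Its latency is $\cO(Knw)$ and its queue size is $\cO(w+Kn+n\log w/\log K)$ (Theorem~\ref{thm:upper}).

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\hline
restriction & optimal queue size & the algorithm uses\\
\hline\hline
conflict free & $\Theta(w+n\log w/\log\log w)$ & knowledge of $w$, unless $w\ge n^{\varepsilon}$\\
conflict free, latency $\cO(nw)$ & $\Theta(w+n\log w)$ & nothing extra\\
conflict free, latency $\cO(\lambda nw)$ & $\Theta(w+n\log w/\log\lambda)$ & nothing extra\\
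at most $c$ collisions & $\Theta(w+n\log x/\log\log x)$ & $w$, control bits, collision detection\\
\hline
\end{tabular}
\caption{\label{tab}
Queue sizes at aggregate rate~$1$, for sufficiently large~$w$. Here $\varepsilon>0$ is fixed, $2\le\lambda\le\log w/\log\log w$, and $x=w/(c+1)\ge16$. The restrictions in the two middle rows apply to one algorithm for all windows. The lower bounds allow control bits and collision detection.}
\end{table}

\paragraph{Previous work.}
Deterministic broadcasting with adversarial injections into queues was introduced by Chlebus, Kowalski and Rokicki~\cite{CKR12}, for adversaries limited only by a global rate. For leaky-bucket adversaries of global rate~$1$, they showed that the optimal queue size is $\Theta(n^2+\text{burstiness})$~\cite{CKR09}. Such an adversary may keep moving its whole rate from node to node, which individual rates forbid.

For individual rates, two algorithms with $\cO(\min(n+w,w\log n))$ latency were given in~\cite{ACR}. They use collisions, and our counterexample does not concern them. The $\cO(n+w)$ queue bound for \textsc{Colorful-Nodes} is also recorded in the survey~\cite{survey}. Aldawsari, Chlebus and Kowalski~\cite{ACK} analyzed token algorithms against leaky-bucket adversaries with individual rates that sum to less than~$1$. We know of no earlier lower bound on queue size for individual rates that exceeds the order of $n+w$.

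We use several ideas from earlier work. Forcing wasted rounds while injecting at full rate is the method of~\cite{CKR09}. Hiding a new node behind a heavy one is the method of the latency bound in~\cite{ACR}. Postponing the choice of active nodes is standard in lower bounds for conflict resolution; see~\cite{GW}. Our algorithms keep estimates that never exceed the true shares, as in Lemma~1 of~\cite{ACR}. They serve old packets in batches, in the spirit of the old-go-first algorithms of~\cite{ACKR}.

\paragraph{Related work.}
Adversarial queuing originates in work on routing by Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}. Garncarek, Jurdzi\'nski and Kowalski~\cite{GJK} studied stability on a shared channel when nodes see only their own queues. Contention resolution with an explicit cost for collisions was considered by Biswas, Chakraborty and Young~\cite{BCY} and by Biswas and Young~\cite{BY}. Those two papers concern randomized algorithms for devices that hold one packet each.

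\paragraph{Document structure.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} contains the counterexample and the lower bounds. Section~\ref{sec:free} gives the conflict-free algorithm, and Section~\ref{sec:signals} extends it to a positive number of collisions. Section~\ref{sec:end} lists open questions.

\section{Technical Preliminaries}
\label{sec:prelim}

We work in the model of~\cite{ACR}. Logarithms are binary.

\paragraph{Multiple access channels.}
There are $n$ nodes, named $1,\dots,n$, and rounds are numbered from~$1$. In each round a node transmits or pauses, then obtains feedback, and then receives any newly injected packets. All nodes obtain the same feedback. If exactly one node transmits, then its message is \emph{heard}. Two or more transmissions make a \emph{collision}, which can be told from silence only on a channel \emph{with collision detection}. A message carries at most one packet. A round in which no packet is heard is \emph{void}.

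\paragraph{Adversaries.}
An \emph{adversary of window~$w$} has non-negative integer shares $s_1,\dots,s_n$ with sum~$w$. It may inject at most $s_i$ packets into node~$i$ in any $w$ consecutive rounds. Shares with a smaller sum are covered too, since we can increase one of them. For real $a\le b$, the rounds in $(a,b]$ bring
\begin{equation}
\label{eq:window}
\text{at most } s_i\Bigl(\frac{b-a}{w}+1\Bigr) \text{ packets to node } i, \text{ and at most } b-a+w \text{ packets in total.}
\end{equation}

\paragraph{Broadcast algorithms.}
The action of a node is determined by its name, by~$n$, by the injections into that node, and by the feedback so far. In a \emph{non-adaptive} algorithm each message is a bare packet, whose contents do not affect the execution. In an \emph{adaptive} algorithm a message may contain any control bits, with or without a packet. The shares are never known. An algorithm \emph{knows~$w$} if its code may depend on~$w$. Its guarantees then concern only adversaries of window~$w$.

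\paragraph{Performance of algorithms.}
For given $n$ and~$w$, the \emph{queue size} of an algorithm is the supremum of the total number of queued packets, over all rounds of all executions against adversaries of window~$w$. Its \emph{latency} is the supremum of the time from injecting a packet to hearing it. Queue size is at least~$w$, because $w$ packets can be injected at once. An algorithm is \emph{unstable} if the queues are unbounded in some execution.

\section{Impossibilities and Lower Bounds}
\label{sec:lower}

We first examine \textsc{Colorful-Nodes}, and then turn to arbitrary algorithms.

\paragraph{Instability of \textsc{Colorful-Nodes}.}
We recall how the algorithm of \cite[Section~5]{ACR} operates for $n=w=2$ and $s_1=s_2=1$. After each node has had a packet heard, both share estimates equal~$1$ and never change. The execution then consists of phases, each with three stages.
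\begin{enumerate}
\item In the \emph{pure} stage, the nodes alternate, and a node transmits in its round if it has a packet. The stage ends with its second silent round. If one node caused both silences, then the other becomes \emph{red}.\footnote{In~\cite{ACR}, colors are assigned by markers that are generated by the silences of a pure stage and that determine when this stage ends. Two sentences describing the markers say ``update'' stage, which we read as a misprint. The lower bounds below do not depend on how the specification is read.}
\item The \emph{update} stage consists of two silent rounds, as no estimate needs raising.
\item In the \emph{makeup} stage, the red node, if there is one, transmits until it has no packets. One silent round then ends the phase.
\end{enumerate}

\begin{theorem}
\label{thm:unstable}
\textsc{Colorful-Nodes} is unstable for two nodes and the adversary of window~$2$ with shares $s_1=s_2=1$.
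\end{theorem}

\begin{proof}
Inject one packet into each node and wait until both are heard. With empty queues, a phase consists of four silent rounds. Inject a packet into node~$1$ in the second and the fourth round of such a phase. All later injections occur in rounds of the same parity as these two, at most one packet per node, so they respect the shares.

The next phase starts with one node, call it~$A$, empty, and the other node~$B$ holding $q\ge2$ packets. In any such phase, inject into both nodes in every round of the chosen parity, with two exceptions. Node~$A$ gets nothing during the pure stage, and $B$ gets nothing in the last round of the phase.

Node~$A$ is silent in its first two turns. Node~$B$ has at most two turns before the second of them, and it transmits in each. So the pure stage takes at most four rounds and makes $B$ red. The makeup stage ends, since $B$ sends a packet in every round and receives one in every other round.

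If the phase takes $T$ rounds, then $T-5$ packets are heard. The exceptions remove at most three injections, so at least $2\lfloor T/2\rfloor-3\ge T-4$ packets are injected. The phase therefore ends with $B$ empty and at least $q+1$ packets in~$A$. Exchange the roles of the nodes and repeat.
\end{proof}

Lemma~6 of~\cite{ACR} infers a bound on the queues from the fact that each queue becomes empty in every phase. In this execution the queues are empty at different times, and a growing backlog moves between them.

\paragraph{Lower bounds.}
Our adversary activates groups of nodes one after another. Each group takes all but a fraction $1/K$ of the rate that is still unused. If the algorithm is slow to find a group, then the packets of that group pile up. If it is quick, then it spends $\Omega(n)$ void rounds on the search, and too little rate is left unused to make up for them. The algorithms here may be adaptive and may use collision detection.

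\begin{lemma}
\label{lem:adversary}
Let $c\ge0$, $m\ge1$ and $K\ge2$ be integers, and put $g=4c+2$. Let $n\ge 8gm$ and $w\ge 2gmK^m$. Suppose that an algorithm causes at most $c$ collisions in every execution against adversaries of window~$w$. Then some such execution has one of the following properties.
\begin{enumerate}
\item[(a)] At least $mn/8$ packets are queued in some round.
\item[(b)] At least $(K-1)n/32$ packets are queued in some round. Moreover, the injections are also allowed by an adversary of some window~$w'$, and a packet is delayed by at least $\bigl(\frac{Kn}{16g}-2\bigr)w'$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
A round has \emph{level}~$j$ if its number is divisible by $gK^{j-1}$ but not by~$gK^j$. We only use injection patterns of the following form. There are disjoint sets $S_1,\dots,S_m$ of at most $g$ nodes each. A node of~$S_j$ gets at most one packet in each round of level~$j$, and there are no other injections.

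Any $w$ consecutive rounds contain at most $\frac{w}{g}(K^{1-j}-K^{-j})+2$ rounds of level~$j$. So the shares needed for such a pattern sum to at most $w(1-K^{-m})+2gm\le w$, and the pattern is allowed for window~$w$.

If only $S_1,\dots,S_j$ are nonempty, then the pattern is also allowed for the window $w_j=gK^{j-1}$. Indeed, $w_j$ consecutive rounds contain $K^{j-1}$ multiples of~$g$, each of at most one level. The shares needed thus sum to at most $gK^{j-1}$.

Put $h=\lfloor n/(8g)\rfloor$, so that $n/16\le gh\le n/8$. The execution is built in stages $j=1,\dots,m$, where stage~$j$ takes $hgK^j$ rounds. The set $S_j$ will have exactly $g$ nodes. They get a packet in every round of level~$j$ from the start of stage~$j$ onwards. During stage~$j$, every multiple of~$g$ brings $g$ packets, except for the $h$ multiples of~$gK^j$. Hence
\begin{equation}
\label{eq:gain}
\text{the growth of the queues in a stage equals its number of void rounds minus } gh .
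\end{equation}

We now choose~$S_j$, given the execution up to the start of stage~$j$. A node outside $S_1\cup\dots\cup S_{j-1}$ has never had a packet. It has two possible histories in this stage. It is \emph{loaded} if it belongs to~$S_j$, and \emph{empty} otherwise. At first all these nodes are \emph{open}, meaning that the choice has not been made. The other nodes are \emph{settled}. We maintain the invariant that the feedback so far is the same for all ways to settle the open nodes.

Before each round of the stage, we stop if at most $g+1$ nodes are open. Otherwise we look at the \emph{senders} of the round. These are the settled nodes that transmit, and the open nodes that transmit in at least one of their two histories.
\begin{enumerate}
\item If there are at least two senders, pick two. Settle those of the two that are open so that they transmit. A collision occurs, whatever the other nodes do.
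\item If there is exactly one sender and it is open, settle it as empty. The round is void.
\item In the remaining case no open node is a sender, and we settle nothing.
\end{enumerate}
Each rule preserves the invariant. Nodes are settled only in void rounds, at most two at a time. No packet of a node is heard while the node is open.

Only the first rule loads nodes. Suppose that it were applied $c+1$ times. At that moment at most $2c+2\le g$ nodes would be loaded. Settling all open nodes as empty would give an allowed execution with $c+1$ collisions. Therefore the rules load at most $2c<g/2$ nodes. When we stop, or when the stage ends, at least $g$ nodes are open. We load enough of them to get $|S_j|=g$, and settle the others as empty.

Suppose that some stage~$j$ ends without a stop. Then more than $g/2$ nodes of~$S_j$ have had no packet heard. Each has received $(K-1)h$ packets, which makes at least $(K-1)n/32$ in total. The first of these packets came within the first $2w_j$ rounds of the stage, and the stage took $Khw_j$ rounds. We inject nothing more, and (b) holds with $w'=w_j$.

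Otherwise we stop in every stage. Before the stop in stage~$j$, the rules settle at least $n-jg-1\ge n/2$ nodes, which takes at least $n/4$ void rounds. By~\eqref{eq:gain}, each stage adds at least $n/8$ packets to the queues, and (a) holds.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $x=w/(c+1)\ge16$. If an algorithm causes at most $c$ collisions in every execution against adversaries of window~$w$, then its queue size for this window is $\Omega(w+n\log x/\log\log x)$. This holds even if the algorithm is adaptive, knows~$w$ and has collision detection.
\end{theorem}

\begin{proof}
Let $m$ be the largest integer with $8m(m+1)^m\le x$. Then $m\ge1$ and $m=\Theta(\log x/\log\log x)$. Put $K=m+1$ and $g=4c+2$, so that $2gmK^m\le w$. If $n\ge8gm$, then both cases of Lemma~\ref{lem:adversary} give at least $mn/32$ queued packets. If $n<8gm$, then $mn<32(c+1)m^2\le 4w$. Since queue size is always at least~$w$, it is $\Omega(w+mn)$ in either case.
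\end{proof}

An algorithm that must have low latency for every window cannot afford case~(b) of Lemma~\ref{lem:adversary}. This lets the adversary use a smaller~$K$ and more stages.

\begin{theorem}
\label{thm:tradeoff}
Let $\lambda\ge2$. Suppose that an algorithm for $n$ nodes is conflict free and has latency at most $\lambda nw'$ for every window~$w'$. Then its queue size is $\Omega(w+n\log w/\log\lambda)$ for each window $w\ge200\lambda$, even if it is adaptive.
\end{theorem}

\begin{proof}
Take $c=0$, $g=2$ and $K=\lceil40\lambda\rceil$. Let $m$ be the largest integer with $4mK^m\le w$. Then $m\ge1$ and $m=\Theta(\log w/\log\lambda)$. If $n<16m$, then $mn\le4w$ and the bound~$w$ suffices. Otherwise Lemma~\ref{lem:adversary} applies. Its case~(b) is impossible, because $Kn/32-2\ge\frac54\lambda n-2>\lambda n$. So case~(a) holds.
\end{proof}

The construction does not rely on large bursts. For $c=0$, any $t$ consecutive rounds bring at most $t+1$ packets in total and at most $\rho_it+2$ packets to node~$i$, for fixed rates $\rho_i$ that sum to~$1$. Take $m=\lfloor n/16\rfloor$ and $K=m+1$. The same proof then shows that conflict-free algorithms need $\Omega(n^2)$ queued packets against the leaky-bucket adversaries with individual rates of~\cite{ACK}, at aggregate rate~$1$ and constant burstiness.

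\section{A Non-adaptive Algorithm without Collisions}
\label{sec:free}

In this section we develop algorithm \textsc{Report-And-Sweep}, with an integer parameter $K\ge12$.

\paragraph{Intuitions behind the design.}
The algorithm serves the known nodes according to estimates of their shares, and occasionally polls all nodes in a sweep. A node that has nothing to send spends two silent rounds to give up $K$ of its turns. The turns saved in this way pay for the sweeps. The saving is only apparent when undiscovered nodes are receiving the missing traffic. We will show that this causes a substantial loss only when these nodes take nearly all of the rate that was still unused, which can happen only a few times.

Bursts are a second difficulty, as they could conceal unused capacity for a long time. For this reason a node releases its packets according to a moving average of its injections.

\paragraph{Estimates and frames.}
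All nodes keep identical copies of an \emph{estimate} $C[i]$ and a \emph{credit} $e[i]$ for each node~$i$, initially zero. Node~$i$ is a \emph{candidate} while $C[i]=0$, and is \emph{discovered} afterwards. There is also a fictitious node~$0$ that never has packets. Its credit starts at zero, and its estimate is~$1$ until some node is discovered and $0$ afterwards.

The algorithm works in \emph{passes} $k=1,2,\dots$. Let $C_k[i]$ be the estimate just before pass~$k$. Define
\[
\gamma_k=\sum_{i=0}^n C_k[i],\qquad t_0=0,\qquad t_k=t_{k-1}+\gamma_k .
\]
\emph{Frame}~$k$ consists of the rounds in $(t_{k-1},t_k]$. A packet belongs to the frame in which it was injected. Pass~$k$ starts as soon as both frame~$k$ and pass $k-1$ are over, and it sends only packets of frames $1,\dots,k$. A pass may take zero rounds.

Estimates of real nodes never decrease, so $1=\gamma_1\le\gamma_2\le\cdots$. Let $\tau$ be the piecewise linear function that interpolates the values $\tau(k)=t_k$, with $\tau(\theta)=\theta$ for $\theta\le0$. It is increasing and convex. A packet injected in round~$t$ has the \emph{stamp} $\tau^{-1}(t)$, so the packets of frame~$k$ have stamps in $(k-1,k]$.

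\paragraph{Kinds of packets.}
Each node~$i$ classifies its packets in the order of injection, breaking ties arbitrarily. A packet of frame~$k$ with stamp~$\theta$ is \emph{regular} if fewer than $C_k[i]$ earlier regular packets of~$i$ have stamps in $(\theta-1,\theta]$. Otherwise it is \emph{surplus}. A surplus packet is \emph{hidden} if $C_k[i]=0$.

Let $R_i(\theta)$ be the number of regular packets of~$i$ with stamps at most~$\theta$, and let
\[
M_i(\theta)=\int_{\theta-1}^{\theta}R_i(z)\,dz .
\]
In pass~$k$, the first $\lfloor M_i(k)\rfloor$ regular packets of node~$i$ are \emph{due}. Node~$i$ can compute all of this for frames $1,\dots,k$ when pass~$k$ starts.

\paragraph{Details of a pass.}
To \emph{flush} in pass~$k$, a node~$i$ transmits all its remaining surplus packets of frames $1,\dots,k$ and then pauses for one round. Let $y$ be the number of these packets. If $y>0$, then $C[i]$ is set to~$1$ when $i$ is a candidate, and is increased by $\lceil y/K\rceil$ otherwise.

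Pass~$k$ begins by serving the nodes $i\ge0$ with $C_k[i]>0$ in the order of names. To serve~$i$, we add $C_k[i]$ to~$e[i]$. Then, as long as $e[i]>0$, node~$i$ takes a \emph{turn} by performing the first applicable action below.
\begin{enumerate}
\item If it has a surplus packet of frames $1,\dots,k$, then it pauses for one round and flushes. This is a \emph{request}. The credit does not change.
\item If it has a due packet, then it transmits the oldest one, and $e[i]$ decreases by~$1$.
\item Otherwise it pauses for two rounds, and $e[i]$ decreases by~$K$. This is a \emph{report}.
\end{enumerate}
If at least $n$ reports have been made since the previous sweep, or since the start when there was none, then the pass ends with a \emph{sweep}. In a sweep, nodes $1,\dots,n$ flush one after another.

This completes the specification. A turn is heard as a single packet, or as two silences, or as a nonempty run of packets between two silences. All nodes can therefore follow the execution and agree on who may transmit next. The algorithm is conflict free, and it uses neither control bits nor collision detection. If FIFO queues are required, then a node can simulate the algorithm and send its oldest packet whenever it transmits. This does not change queue size or increase latency.

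\paragraph{The performance of the algorithm.}
We fix an execution against an adversary of window~$w$. After each pass, all credits lie between $1-K$ and~$0$. A discovered node gains at least one credit per pass, so it takes a turn in at least one of any $K$ consecutive passes.

\begin{lemma}
\label{lem:estimates}
We have $C_k[i]\le s_i$ and $\gamma_k\le w$ for all $k,i\ge1$. The execution has at most $w$ requests, and at most $Kw$ surplus packets that are not hidden.
\end{lemma}

\begin{proof}
We use induction on~$k$. The bounds on the $C_k[i]$ imply $\gamma_k\le w$. A node makes at most one nonempty flush in pass~$k$. If a candidate~$i$ makes one, then $s_i\ge1$.

Suppose that a discovered node~$i$ flushes $y>0$ packets. Consider the last earlier pass in which $i$ took a turn or flushed. That pass left it no surplus packets of the frames up to then. So the $y$ packets belong to at most $K$ frames, and the estimate of~$i$ for each of these frames is~$C_k[i]$. One of the frames contains at least $\lceil y/K\rceil$ of the packets. Let $\theta$ be the stamp of the last of them. The interval $(\theta-1,\theta]$ contains their stamps and the stamps of $C_k[i]$ regular packets. Since $\tau(\theta)-\tau(\theta-1)\le\gamma_k\le w$, we get $C_k[i]+\lceil y/K\rceil\le s_i$.

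It follows that the estimates grow by at most $w$ in total. Each request raises an estimate. Each surplus packet of a discovered node is flushed within $K$ passes, and a flush of $y$ such packets raises an estimate by at least~$y/K$.
\end{proof}

Let $R=\sum_iR_i$ and $M=\sum_iM_i$. We have $R_i(k-1)\le M_i(k)\le R_i(k)$, and a frame brings at most $w$ packets. Hence
\begin{equation}
\label{eq:RM}
R(k)-w\le M(k)\le R(k).
\end{equation}
The function $Z(\theta)=\tau(\theta)-M(\theta)$ measures the capacity that regular packets leave unused.

\begin{lemma}
\label{lem:Z}
On $(k-1,k)$, the slope of $M_i$ is at most $C_k[i]$. In particular, $Z$ is nondecreasing. Suppose that the nodes with $C_k[i]=0$ have total share~$u$. If $0\le\theta<\theta'\le k$ and $\tau(\theta')-\tau(\theta)=w$, then $Z(\theta')-Z(\theta)\ge u$.
\end{lemma}

\begin{proof}
The slope of $M_i$ at~$\theta$ is the number of regular packets of~$i$ with stamps in $(\theta-1,\theta]$. When the last of them was classified, all the others were counted. So there are at most $C_k[i]$ of them. Summing over~$i$ bounds the slope of~$M$ by~$\gamma_k$, which is the slope of~$\tau$.

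For the last claim, write
\[
M_i(\theta')-M_i(\theta)=\int_0^1\bigl(R_i(\theta'-z)-R_i(\theta-z)\bigr)\,dz .
\]
Convexity gives $\tau(\theta'-z)-\tau(\theta-z)\le w$, so the integrand is at most~$s_i$. It is zero when $C_k[i]=0$. Therefore $M(\theta')-M(\theta)\le w-u$.
\end{proof}

Let $I(k)$ be the number of reports in passes $1,\dots,k$.

\begin{lemma}
\label{lem:reports}
We have $Z(k)\le K\,I(k)\le Z(k)+K(n+1)$. After each pass, a node holds fewer than $K$ due packets. A regular packet of frame~$k$ is heard by the end of pass $k+K$.
\end{lemma}

\begin{proof}
Let $b_i$ be the number of due packets held by~$i$, updated when its service begins. We claim that $b_i-e[i]\le K-1$ at all times. When service begins in pass~$k$, the credit grows by $C_k[i]$, and $b_i$ grows by at most this amount, by Lemma~\ref{lem:Z}. Sending a due packet lowers both by one. A report is made only when $b_i=0$ and $e[i]\ge1$, so the claim holds after it too. At the end of a pass $e[i]\le0$, and so $0\le b_i\le b_i-e[i]\le K-1$.

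Passes $1,\dots,k$ grant $t_k$ credits in total. After pass~$k$ we thus have
\[
\sum_{i=0}^n e[i]=t_k-\sum_{i=0}^n\bigl(\lfloor M_i(k)\rfloor-b_i\bigr)-K\,I(k).
\]
So $K\,I(k)-Z(k)$ is the sum of the $n+1$ numbers $M_i(k)-\lfloor M_i(k)\rfloor+b_i-e[i]$, each in $[0,K]$.

A regular packet of frame~$k$ is due in pass $k+1$, as $M_i(k+1)\ge R_i(k)$. Suppose that it remains after that pass, and let $\beta\ge1$ denote its current position among the due packets of~$i$. Then $\beta-e[i]\le K-1$. Node~$i$ makes no report while the packet waits, so each further pass that does not send the packet lowers $\beta-e[i]$ by at least one. After such a pass $\beta-e[i]\ge1$. So there are at most $K-2$ such passes.
\end{proof}

The sweeps divide the passes into \emph{epochs}. Each epoch ends with a pass that has a sweep, except that the last epoch may be infinite. The \emph{length} of an epoch is the total number of rounds in the frames of its passes. Nodes are discovered only at the ends of epochs. Let $P(k)$ be the number of packets of frames $1,\dots,k$ that remain after pass~$k$.

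\begin{lemma}
\label{lem:epochs}
If the candidates of an epoch have total share $u>0$, then the epoch has length at most $(2Kn/u+2)w$. Moreover, $P(k)\le3Kn+3w$ for all~$k$.
\end{lemma}

\begin{proof}
Let $p$ be zero or a pass with a sweep. If passes $p+1,\dots,k$ have no sweep, then $I(k)-I(p)\le n-1$, and Lemma~\ref{lem:reports} gives
\begin{equation}
\label{eq:nosweep}
Z(k)-Z(p)\le2Kn .
\end{equation}
Let $k$ be any pass of the epoch that follows pass~$p$. Lemma~\ref{lem:Z} and \eqref{eq:nosweep}, applied to $k-1$, give $u\lfloor(t_{k-1}-t_p)/w\rfloor\le2Kn$. Since $\gamma_k\le w$, the first claim follows.

The regular packets counted by $P(k)$ include at most $Kn$ due ones. The others belong to frame~$k$, so there are at most $w$ of them. Let $p\le k$ be the last pass with a sweep, or zero. The remaining surplus packets belong to frames $p+1,\dots,k$. By \eqref{eq:window}, \eqref{eq:RM} and~\eqref{eq:nosweep}, their number is at most
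\[
t_k-t_p+w-\bigl(R(k)-R(p)\bigr)\le Z(k)-Z(p)+2w\le2Kn+2w .\qedhere
\]
\end{proof}

It remains to bound how far the passes fall behind the frames. Put $E_0=0$, and let $E_k$ be $\max(t_k,E_{k-1})$ plus the duration of pass~$k$. This is the time when pass~$k$ ends. Its \emph{lag} is $D_k=E_k-t_k$.

Let $a_i(t)$ be the largest number of packets that node~$i$ has received within $w$ consecutive rounds up to round~$t$. We have $a_i(t)\le s_i$. The \emph{unrevealed share} is
\[
v(t)=w-\sum_{i=1}^n a_i(t).
\]
It is non-negative and nonincreasing.

\begin{lemma}
\label{lem:lag}
For each $k\ge1$ there is $p<k$ such that
\[
D_k\le\frac{3H}{K}-\frac{V}{2}+\cO(w+Kn),
\]
where $H$ is the number of hidden packets of frames $p+1,\dots,k$ and $V=\frac1w\sum_{t_p<t\le t_k}v(t)$.
\end{lemma}

\begin{proof}
Take the largest $p<k$ with $E_p\le t_{p+1}$; the value $p=0$ qualifies. Passes $p+1,\dots,k$ then run without a break from round $t_{p+1}+1$. Let $T=t_k-t_p$, and write the number of packets of frames $p+1,\dots,k$ as $T-\sigma$. At most $P(p)+T-\sigma$ packets are heard in these passes. If they have $Y$ void rounds, then
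\begin{equation}
\label{eq:lag}
D_k\le\gamma_{p+1}+P(p)+Y-\sigma .
\end{equation}

Let $J=I(k)-I(p)$. These passes contain at most $w$ requests, exactly $J$ reports, and at most $1+J/n$ sweeps. Hence $Y\le2w+3J+n$. By Lemma~\ref{lem:estimates}, the frames have at most $H+Kw$ surplus packets. With~\eqref{eq:RM} this gives
\[
Z(k)-Z(p)\le T-\bigl(R(k)-R(p)\bigr)+w\le\sigma+H+(K+1)w .
\]
Lemma~\ref{lem:reports} now yields $J\le(\sigma+H)/K+\cO(w+n)$. Substituting in~\eqref{eq:lag} and using Lemma~\ref{lem:epochs}, we obtain
\[
D_k\le\frac{3H}{K}-\Bigl(1-\frac3K\Bigr)\sigma+\cO(w+Kn).
\]

Finally, the rounds in $(t-w,t]$ bring at most $w-v(t)$ packets. Sum this over $t_p<t\le t_k$. Each packet injected in $(t_p,t_k-w]$ is counted $w$ times, so there are at most $T-V$ such packets. At most $w$ others are injected in $(t_p,t_k]$. Therefore $\sigma\ge V-w$, and $(1-3/K)\sigma\ge V/2-w$.
\end{proof}

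\begin{theorem}
\label{thm:upper}
For each integer $K\ge12$, algorithm \textsc{Report-And-Sweep} is conflict free and non-adaptive, and needs neither collision detection nor knowledge of~$w$. For every window~$w$, it has latency $\cO(Knw)$ and queue size $\cO(w+Kn+n\log w/\log K)$. The implied constants are absolute.
\end{theorem}

\begin{proof}
Number the finite epochs $j=1,2,\dots$, and let the last frame of epoch~$j$ end in round~$r_j$. Put $v_j=v(r_j)$ and $v_0=w$. Let $d_j$ be the sum of $a_i(r_j)$ over the nodes~$i$ discovered by the sweep of epoch~$j$. These nodes had no packets in the frames of earlier epochs, since an earlier sweep would have discovered them. Hence
\begin{equation}
\label{eq:d}
d_j\le v_{j-1}-v_j \qquad\text{and}\qquad \sum_jd_j\le w .
\end{equation}
All hidden packets in the frames of epoch~$j$ belong to these nodes. An infinite epoch has no hidden packets, because its candidates have total share zero by Lemma~\ref{lem:epochs}.

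Fix~$k$, and take $p$, $H$ and $V$ from Lemma~\ref{lem:lag}. Let $T_j$ be the number of rounds of $(t_p,t_k]$ that lie in the frames of epoch~$j$. Then $H\le\sum_jd_j(T_j/w+1)$ and $V\ge\sum_jv_jT_j/w$. It follows that
\begin{equation}
\label{eq:sum}
D_k\le\cO(w+Kn)+\sum_j\frac{T_j}{w}\Bigl(\frac{3d_j}{K}-\frac{v_j}{2}\Bigr).
\end{equation}

Call epoch~$j$ \emph{costly} if $v_j<6d_j/K$. Only costly epochs contribute positive terms. The candidates of a costly epoch have total share at least $d_j\ge1$. By Lemma~\ref{lem:epochs}, its term is at most
\[
\Bigl(\frac{2Kn}{d_j}+2\Bigr)\frac{3d_j}{K}=6n+\frac{6d_j}{K}.
\]
By~\eqref{eq:d}, a costly epoch has $v_{j-1}\ge1$ and $v_j<(6/K)\,v_{j-1}$. So there are at most $1+\log w/\log(K/6)$ costly epochs. As $K\ge12$, all lags are at most some $D=\cO(w+Kn+n\log w/\log K)$.

To bound the queues after a round~$t$, take the largest $k$ with $E_k\le t$. Then $t<E_{k+1}\le t_k+w+D$. By~\eqref{eq:window}, at most $P(k)+D+2w$ packets are queued, and Lemma~\ref{lem:epochs} gives the claimed queue size.

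To bound latency, consider a packet of frame~$k$. If it is hidden, then it is heard by the end of its epoch, whose length is at most $(2Kn+2)w$. If it is any other surplus packet, then it is heard within $K$ passes. If it is regular, then it is heard by pass $k+K$. In each case it is heard by the end of a pass~$k'$ with $t_{k'}-t_{k-1}\le(2Kn+2)w$. Its delay is at most $(2Kn+2)w+D=\cO(Knw)$.
\end{proof}

\begin{corollary}
\label{cor}
Let $w\ge16$. Conflict-free non-adaptive algorithms without collision detection achieve each of the following.
\begin{enumerate}
\item[(a)] Latency $\cO(nw)$ and queue size $\cO(w+n\log w)$, without knowing~$w$.
\item[(b)] For a given $\lambda\ge2$ and without knowing~$w$, latency $\cO(\lambda nw)$, and queue size $\cO(w+n\log w/\log\lambda)$ whenever $\lambda\le\log w/\log\log w$.
\item[(c)] Queue size $\cO(w+n\log w/\log\log w)$, if $w$ is known or if $w\ge n^\varepsilon$ for a fixed $\varepsilon>0$.
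\end{enumerate}
\end{corollary}

\begin{proof}
For (a) take $K=12$. For (b) take $K=\lceil6\lambda\rceil$, and note that $\lambda\log\lambda=\cO(\log w)$. For (c) take $K=12+\lceil\sqrt{\log w}\,\rceil$ if $w$ is known, and $K=12+\lceil\sqrt{\log n}\,\rceil$ otherwise. The two choices have the same order when $n^\varepsilon\le w\le n^2$. For $w>n^2$ the bound of Theorem~\ref{thm:upper} is $\cO(w)$.
\end{proof}

For large~$w$, the queue sizes in (a) and (b) match Theorem~\ref{thm:tradeoff}, and the one in (c) matches Theorem~\ref{thm:lower}. The latency in (a) is optimal too, as Theorem~4 of~\cite{ACR} states that every conflict-free algorithm has latency $\Omega(nw)$ for sufficiently large $n$ and~$w$.

\section{An Adaptive Algorithm with Few Collisions}
\label{sec:signals}

We now match Theorem~\ref{thm:lower} for every~$c$. Once the unrevealed share is at most~$c$, at most $c$ candidates can ever receive packets, so each of them can be allowed one collision. Algorithm \textsc{Sweep-Then-Signal} knows $w$ and~$c$, and uses control bits and collision detection. It runs \textsc{Report-And-Sweep} with $K=12+\lceil\sqrt{\log x}\,\rceil$, where $x=w/(c+1)$, and with three changes.
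\begin{enumerate}
\item In the sweep of pass~$k$, node~$i$ closes its flush with a control message carrying $a_i(t_k)$ in place of the pause. All nodes thus learn $v(t_k)$. Let $q$ be the first pass whose sweep gives $v(t_q)\le c$, if there is one.
\item After round~$E_q$, a candidate~$i$ that has a packet and has not signaled yet sends a special control message, its \emph{signal}, in the next round congruent to $i$ modulo~$n$. It omits the signal if it is discovered first. All nodes hear the signal or detect a collision, and identify~$i$ from the round number. Any action scheduled for that round is postponed by one round.
\item Each pass after~$q$ has a closing stage. As long as some candidate has signaled, the first such node~$i$ flushes, and $C[i]$ is set to~$1$ even if the flush is empty.
\end{enumerate}

\begin{theorem}
\label{thm:signals}
Let $x=w/(c+1)\ge16$. On a channel with collision detection, the adaptive algorithm \textsc{Sweep-Then-Signal}, which knows $w$ and~$c$, causes at most $c$ collisions in every execution against adversaries of window~$w$. Its queue size is $\cO(w+n\log x/\log\log x)$.
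\end{theorem}

\begin{proof}
A node that is a candidate after pass~$q$ has $a_i(t_q)=0$, and every node has $a_i(t_q)\le s_i$. So these candidates have total share at most $v(t_q)\le c$. Hence there are at most $c$ signals, and at most $c$ collisions. Signals and closing stages add at most $2c\le2w$ void rounds to the passes.

A node that signals has a positive share, and it flushes when it is discovered. Therefore Lemmas~\ref{lem:estimates}, \ref{lem:Z}, \ref{lem:reports} and~\ref{lem:lag}, and the bound on $P(k)$, hold with the same proofs. The extra void rounds are absorbed by the term $\cO(w+Kn)$ in Lemma~\ref{lem:lag}. We need the bound on epoch lengths and~\eqref{eq:d} only for the epochs up to pass~$q$, which have no signals.

Every finite epoch~$j$ up to pass~$q$ has $v_{j-1}\ge c+1$. If $q$ does not exist, then this is true of all finite epochs. So at most $1+\log x/\log(K/6)$ of these epochs are costly. As in the proof of Theorem~\ref{thm:upper}, their terms in~\eqref{eq:sum} add up to $\cO(B)$, where $B=w+Kn+n\log x/\log K$. Thus $D_k=\cO(B)$ for $k\le q$, and for all~$k$ if $q$ does not exist.

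We next count the hidden packets of the frames after~$q$. Let node~$i$ receive its first packet in round $t>t_q$, and put $r=\max(t,E_q)+n$. By round~$r$ the node has signaled or has been discovered. So it is discovered by the end of the first pass~$k$ with $E_k\ge r$. For this pass, $t_k\le E_{k-1}+w<r+w$. The hidden packets of~$i$ are therefore injected within at most $D_q+n+w$ consecutive rounds. By~\eqref{eq:window}, all nodes together have at most $D_q+n+2w=\cO(B)$ such packets.

For $k>q$, apply Lemma~\ref{lem:lag} and split $H$ and $V$ at frame~$q$. The frames up to~$q$ contribute $\cO(B)$, as above. The later frames add $\cO(B)$ to~$H$ and a non-negative amount to~$V$. So all lags are $\cO(B)$. The queue size is then $\cO(B)$, as in the proof of Theorem~\ref{thm:upper}. Our choice of~$K$ gives $B=\cO(w+n\log x/\log\log x)$.
\end{proof}

\section{Conclusion}
\label{sec:end}

We determined the queue size that deterministic algorithms need at full load when injection rates are individual and collisions are limited. Without collisions, the adversary can force a search through a constant fraction of the nodes at each of many scales of the unused rate, and the costs of these searches add up. Queues of size $\cO(n+w)$ are then impossible in general, although latency $\cO(nw)$ can be achieved without control bits.

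Three questions remain. Our algorithm for $c>0$ uses control bits, collision detection and the value of~$w$, and we do not know whether the same bound can be achieved without them. For $c=0$ and unknown~$w$, we match Theorem~\ref{thm:lower} when $w\ge n^\varepsilon$, and we leave open whether one algorithm matches it for all windows. Finally, we have not determined the trade-off between latency and queue size when some collisions are allowed.

\begin{thebibliography}{99}

\bibitem{ACK} B.~A. Aldawsari, B.~S. Chlebus, and D.~R. Kowalski. Broadcasting on adversarial multiple access channels. arXiv:2112.14655.

\bibitem{ACKR} L.~Anantharamu, B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki. Packet latency of deterministic broadcasting in adversarial multiple access channels. \emph{Journal of Computer and System Sciences}, 99, 2019. arXiv:1701.00186.

\bibitem{ACR} L.~Anantharamu, B.~S. Chlebus, and M.~A. Rokicki. Adversarial multiple access channels with individual injection rates. \emph{Theory of Computing Systems}, 61(3), 2017. Statement numbers refer to arXiv:1309.6610.

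\bibitem{AAFLLK} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, F.~T. Leighton, Z.~Liu, and J.~M. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. \emph{Journal of the ACM}, 48(1), 2001.

\bibitem{survey} I.~Banicescu, T.~Chakraborty, S.~Gilbert, and M.~Young. A survey on adversarial contention resolution. arXiv:2403.03876.

\bibitem{BCY} U.~Biswas, T.~Chakraborty, and M.~Young. Softening the impact of collisions in contention resolution. arXiv:2408.11275.

\bibitem{BY} U.~Biswas and M.~Young. Dynamic wakeup under costly collisions. arXiv:2609.35662.

\bibitem{BKRSW} A.~Borodin, J.~M. Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson. Adversarial queuing theory. \emph{Journal of the ACM}, 48(1), 2001.

\bibitem{CKR09} B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki. Maximum throughput of multiple access channels in adversarial environments. \emph{Distributed Computing}, 22(2):93--116, 2009. arXiv:1801.00194.

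\bibitem{CKR12} B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki. Adversarial queuing on the multiple access channel. \emph{ACM Transactions on Algorithms}, 8(1), 2012.

\bibitem{GJK} P.~Garncarek, T.~Jurdzi\'nski, and D.~R. Kowalski. Local queuing under contention. In \emph{Proceedings of DISC}, LIPIcs 121, article 28, 2018.

\bibitem{GW} A.~G. Greenberg and S.~Winograd. A lower bound on the time needed in the worst case to resolve conflicts deterministically in multiple access channels. \emph{Journal of the ACM}, 32(3), 1985.

\end{thebibliography}

\end{document}
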